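# Constant-Factor Placement of a Uniform All-to-All Workload under Splittable Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A uniform complete-graph workload consists of $r$ identical processes, every two of which exchange the same amount of traffic. We study the problem of placing such a workload on an arbitrary undirected capacitated network with $n$ nodes so as to minimize congestion. The known algorithms replace the network by a tree and lose a poly-logarithmic factor.

We give a deterministic polynomial-time *constant-factor* approximation for a single workload with splittable routing. It violates no node capacity. The main step computes a short list of probability distributions on the nodes, such that every good placement can send all its traffic through one of them. We also show that a ratio below $6/5$ is NP-hard.

When nodes and edges also have costs, the method gives an $O(\log\log n)$ bicriteria approximation, again with splittable routing. For many uniform complete-graph workloads and unsplittable routing, this yields a randomized $O(\log n)$-approximation. It also yields a randomized $O(\log(nR)\log\log n)$-competitive online algorithm for known durations and time horizon $R$. Both improve the bounds of Bansal, Lee, Nagarajan and Zafer by a factor of $\log^2 n$.

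## 1 Introduction

A cloud provider that receives a group of communicating processes must choose a server for each process and a route for each communicating pair. Bansal, Lee, Nagarajan and Zafer [3] modeled this as mapping a *workload* graph into a *substrate* graph with minimum congestion. They reduced the offline and online problems to the mapping of one workload. Among the workloads they treat are two very symmetric ones, with quite different outcomes:

- *Uniform stars.* One guesses the server that hosts the center. What remains is a single-commodity flow problem, which is solved exactly.
- *Uniform complete graphs.* One replaces the substrate by a Räcke tree and runs a dynamic program. This loses $O(\log^2 n\log\log n)$, even for one workload with splittable routing.

A better tree cannot remove the second loss entirely, because a single tree must distort the cuts of some graphs by $\Omega(\log n)$ [8]. We ask whether the first method can be used instead:

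> Does a complete-graph workload also have a center that can be guessed?

A single server cannot be the center. If the substrate is itself a unit-capacity complete graph with one process per node, then sending all traffic through one node multiplies the congestion by $\Omega(n)$. So we let a center be a *probability distribution* on the nodes. Such a center always exists, namely the location of a random process in the optimal placement. The difficulty is to find one without knowing that placement. We show that, up to a constant factor in congestion, polynomially many candidates suffice and can be computed efficiently.

### 1.1 Model

**Mappings.** The substrate is a simple undirected graph $G=(V,E)$ on $n$ vertices, with edge capacities $c_e>0$ and node capacities $u_v\ge 0$. Throughout, a *workload* has $r\geq 2$ processes, each with processing demand $g>0$, and a traffic demand $b>0$ between every two of them. Numbers are rational and $r$ is given in unary. We assume that $n$ exceeds a suitable constant.

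A *placement* assigns the processes to vertices. A *mapping* also routes the traffic of each pair, either along one path (*unsplittable* routing) or as a flow (*splittable* routing). The congestion of an edge or node is its load divided by its capacity. The *network congestion* is the maximum over all edges and nodes.

We use two problems from [3].

- In GraphMap, several workloads, each with its own $r,g,b$, must be mapped with minimum network congestion. In the online version they arrive over time and announce their durations on arrival. Times are integers bounded by $R$.
- In SingleMap there is one workload, and each unit of load costs $\alpha_e\ge0$ on edge $e$ and $\beta_v\ge 0$ on node $v$. A mapping is *valid* if it respects all capacities. A $(\kappa_1,\kappa_2)$ *bicriteria approximation* pays at most $\kappa_1$ times the cost of the cheapest valid mapping and exceeds capacities by a factor of at most $\kappa_2$.

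**Centers.** A *demand* is a nonnegative $V\times V$ matrix $M$. A routing of $M$ sends $M(v,w)$ units from $v$ to $w$ along simple paths, splittably. Diagonal entries use paths with no edges. Writing $f_e$ for the load of a routing on edge $e$, define

$$\|M\|=\min_{\text{routings of }M}\ \max\Big\{\max_{e\in E}\frac{f_e}{c_e},\ \sum_{e\in E}\alpha_e f_e\Big\}.$$

This is computable by linear programming. For $\alpha=0$ it is the minimum edge congestion of $M$.

For vectors $\xi,\zeta\in\mathbb R_+^V$, let $\xi\otimes\zeta$ be the demand with entries $\xi_v\zeta_w$. The *distribution* $\mu$ of a placement gives the fraction of processes on each vertex. The traffic of the placement is then $\frac{br^2}{2}\,\mu\otimes\mu$. We call a distribution $\rho$ a *$\kappa$-center* of $\mu$ if $\|\mu\otimes\rho\|\le\kappa$.

### 1.2 Our Results and Techniques

**Theorem 1.1** *For one uniform complete-graph workload with splittable routing, a deterministic polynomial-time algorithm finds a mapping that respects all node capacities and has edge congestion within a constant factor of the minimum among such mappings. Network congestion can also be approximated within a constant factor. For either objective, any fixed ratio below $6/5$ is NP-hard.*

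A special case concerns a standard object in routing [4, 5]. Call a set $S$ of $k$ vertices *$\theta$-flow-well-linked* if all pairs in $S$ can simultaneously exchange $\theta/k$ units of flow. Given a set of terminals and an integer $k$, Theorem 1.1 finds $k$ terminals whose value of $\theta$ is within a constant factor of the best possible.

The algorithm rests on the following answer to our question. For an integer $p\geq 2$, let $\kappa_p=1+\frac{\log\log n}{\log p}$.

**Theorem 1.2** *Given $G$, $c$ and $\alpha$, one can deterministically compute a list of distributions that contains a $\kappa$-center of every distribution $\mu$ with $\|\mu\otimes\mu\|\le1$, where:*

1. *If $\alpha=0$, then $\kappa=O(1)$ and the time is polynomial.*
2. *For any $\alpha$ and any integer $p\ge2$, $\kappa=O(\kappa_p)$ and the time is $n^{O(p)}$ times a polynomial in the input size.*

The second part lets us handle costs.

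**Theorem 1.3** *For every integer $p\ge2$,* SingleMap *on uniform complete-graph workloads with splittable routing has an $(O(\kappa_p),O(\kappa_p))$ bicriteria approximation, in time $n^{O(p)}$ times a polynomial in the input size. Node capacities are exceeded by a factor of at most $10$.*

This is $O(\log\log n)$ in polynomial time and a constant in quasi-polynomial time. The frameworks of [3] then give the following bounds in the unsplittable model.

**Theorem 1.4** *For* GraphMap *on uniform complete-graph workloads with unsplittable routing, there are randomized polynomial-time algorithms that achieve, with high probability:*

- *approximation ratio $O(\log n/\log\log n)$ for one workload;*
- *approximation ratio $O(\log n)$ for any number of workloads, offline;*
- *competitive ratio $O(\log(nR)\log\log n)$ online, with known durations and against an oblivious adversary.*

The offline and online ratios in [3] are $O(\log^3 n)$ and $O(\log^2 n\log\log n\log(nR))$.

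We find centers by repeatedly improving a guess $\rho$. If $\rho$ does not already yield a center of the unknown $\mu$, then a cheap fractional cut separates $\mu$ from a constant fraction of $\rho$. We do not try to find this cut. Instead we solve an LP for the cheapest metric in which every small ball misses a constant fraction of $\rho$.

The optimal value of this LP may be huge, and we never use it. The key observation is that an optimal solution is cheap *near $\mu$*, since otherwise that part of it could be exchanged for the cut. As $\mu$ routes all-to-all traffic, a metric that is cheap near $\mu$ keeps almost all of $\mu$ in one small ball. We branch on this ball and shift $\rho$ towards it, which lowers the relative entropy of $\mu$ with respect to $\rho$. The LP metric is never rounded to a cut, so the flow-cut gap does not enter the ratio.

A tree is used once, to reduce the initial relative entropy to $O(\log\log n)$. Its quality affects only the running time.

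Section 2 turns centers into mappings. Sections 3 and 4 prove Theorem 1.2. Section 5 proves Theorem 1.4, and Section 6 proves the hardness.

### 1.3 Related Work

The closest work is [3]. It solves complete-graph workloads exactly on trees and passes to general substrates through the decompositions of [13, 9]. Dutta, Kapralov, Post and Shinde [6] also give an exact algorithm on trees, motivated by the virtual clusters of [2]. Hajiaghayi [8] recently constructed tree cut sparsifiers of quality $O(\log n\sqrt{\log\log n})$. Together with the flow-cut gap [10], these improve the ratio of the tree method for one splittable workload to $O(\log^2 n\sqrt{\log\log n})$. We know of no earlier sub-logarithmic guarantee on general substrates. Rost and Schmid [16] give LP-rounding algorithms for embedding other workloads, with running time exponential in a width parameter of the workload.

Flow-well-linked terminals were introduced by Chekuri, Khanna and Shepherd [4] as a tool for disjoint-paths problems. Our constant factor contrasts with the vertex-cut version of well-linkedness. There the size of the largest well-linked set is within a constant factor of treewidth, which has no constant-factor approximation under the Small Set Expansion hypothesis [18].

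Several ingredients are borrowed. The LP is a spreading-metric relaxation in the style of [10, 7]. The choice of radii follows Seymour's region growing [17]. Relative entropy is the usual potential for multiplicative updates [1]. The well-linkedness of the edges between the children of a tree node goes back to Räcke [13]. Describing a highly connected region by the side it takes in each cheap cut is the idea behind tangles [15]. What we add is the exchange argument of Lemma 3.2 and its use to search for centers.

## 2 From Centers to Mappings

In this section we derive the algorithms of Theorems 1.1 and 1.3 from Theorem 1.2.

**Notation.** We write $|\cdot|$ for the sum of the entries of a vector or demand, and $\xi(S)=\sum_{v\in S}\xi_v$. The row and column sums of $M$ are $\mathrm{out}(M)$ and $\mathrm{in}(M)$. The distribution $\rho$ conditioned on $S$ is $\rho[S]$. Vertex $v$ has $\min\{r,\lfloor u_v/g\rfloor\}$ *slots*, each of which can hold one process.

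The function $\|\cdot\|$ is monotone, positively homogeneous, subadditive and invariant under transposition. Multiplying $c$ by $t$ and dividing $\alpha$ by $t$ divides it by $t$.

### 2.1 Two Facts about Flows

**Claim 2.1** *If $\mathrm{out}(M)\ge\xi$, $\mathrm{in}(M)\le\zeta$ and $|\sigma|\le1$, then $\|\xi\otimes\sigma\|\le\|M\|+\|\zeta\otimes\sigma\|$.*

**Proof:** For all $v,w,z$, send $M(v,w)\sigma_z$ units from $v$ to $w$ and then on to $z$. The first legs form the demand $|\sigma|M\le M$. The second legs form $\mathrm{in}(M)\otimes\sigma\le\zeta\otimes\sigma$. Concatenating routings of the two and removing cycles routes $\mathrm{out}(M)\otimes\sigma\geq\xi\otimes\sigma$. ■

In particular, distributions satisfy the triangle inequality

$$\|\mu\otimes\sigma\|\le\|\mu\otimes\rho\|+\|\rho\otimes\sigma\|.\tag{1}$$

So any $\kappa$-center $\rho$ has $\|\rho\otimes\rho\|\le2\kappa$.

Next we measure how much of a vector $\xi\in\mathbb R_+^V$ can be moved to a distribution $\rho$ by a single-commodity flow. For $\lambda\ge1$, let

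$$F_\lambda(\xi,\rho)=\max\ \sum_P f_P\Big(1-\frac{\alpha(P)}{\lambda}\Big).$$

The maximum is over flows on paths $P$ in which each edge $e$ carries at most $\lambda c_e$, at most $\xi_v$ units start at each $v$, and at most $\rho_v$ units end at each $v$. This is a minimum-cost flow problem. An optimal flow has value at most $1$ and nonnegative objective, so its $\alpha$-cost is at most $\lambda$. It therefore routes a demand $M$ with

$$\mathrm{out}(M)\le\xi,\qquad \mathrm{in}(M)\le\rho,\qquad |M|\ge F_\lambda(\xi,\rho),\qquad \|M\|\le\lambda.\tag{2}$$

For $x\in\mathbb R_+^E$, let $d_x$ be the shortest-path distance under the lengths $x_e+\alpha_e/\lambda$. For $\varphi:V\to[0,1]$ and an edge $e=vw$, let

$$\ell^\varphi_e=\max\{0,\ |\varphi_v-\varphi_w|-\alpha_e/\lambda\}.$$

Then $|\varphi_v-\varphi_w|\le d_{\ell^\varphi}(v,w)$ for all vertices $v,w$.

**Claim 2.2**
$$F_\lambda(\xi,\rho)=\min_{\varphi:V\to[0,1]}\ \sum_v\xi_v(1-\varphi_v)+\sum_v\rho_v\varphi_v+\lambda\sum_e c_e\ell^\varphi_e .$$

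**Proof:** The dual LP minimizes $\xi\cdot y+\rho\cdot z+\lambda\,c\cdot\ell$ over $y,z,\ell\ge0$ such that $y_v+z_w+d_\ell(v,w)\ge1$ for all $v,w$. Every $\varphi$ gives the feasible solution $(1-\varphi,\varphi,\ell^\varphi)$. Conversely, given a feasible solution, put $\varphi_v=\min\{1,\min_w(z_w+d_\ell(v,w))\}$. Then $1-\varphi\le y$, $\varphi\le z$ and $\ell^\varphi\le\ell$. ■

### 2.2 Placement with Exact Node Capacities

Here $\alpha=0$. If some vertex has $r$ slots, we place all processes there. Otherwise the optimal edge congestion $\mathsf{Opt}$ is positive, and we may assume it is finite. It is the value of an LP of polynomial size, so by trying polynomially many powers of two we may assume that we know $\Lambda\in[\mathsf{Opt},2\mathsf{Opt}]$.

Multiply the edge capacities by $2\Lambda/(br^2)$. The optimal placement occupies a set $O$ of $r$ slots, and its distribution $\mu$ now has $\|\mu\otimes\mu\|\le1$. By trying each member of the list from Theorem 1.2(1), we may assume that we know a $\kappa$-center $\rho$ of $\mu$ with $\kappa=O(1)$.

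Let $\mathcal P$ be the set of nonnegative vectors $y$, indexed by slots, for which some single-commodity flow sends $y_i$ from each slot $i$, delivers at most $\rho_v$ to each vertex $v$, and puts at most $\kappa c_e$ on each edge $e$. Membership is a maximum-flow computation, and $\mathbf 1_O/r\in\mathcal P$.

The set $\mathcal P$ is a polymatroid [11]. Thus it is closed downwards, and for any $y,y'\in\mathcal P$ there is $z\in\mathcal P$ with $y\le z\le\max\{y,y'\}$ and $|z|\ge|y'|$.

**The Algorithm:** Start with $S=\emptyset$. While $|S|<r$, add any slot that keeps $\mathbf 1_S/(2r)$ in $\mathcal P$. Place one process on each slot of $S$.

**Claim 2.3** *As long as $|S|<r$, some slot can be added.*

**Proof:** Apply the polymatroid property to

$$y=\frac{\mathbf 1_S}{2r},\qquad y'=\frac{\mathbf 1_{O\cap S}+2\cdot\mathbf 1_{O\setminus S}}{2r}.$$

The vector $z-y$ is supported on $O\setminus S$. Since $|S\setminus O|<|O\setminus S|$,

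$$|z-y|\ \ge\ \frac{2|O\setminus S|-|S\setminus O|}{2r}\ >\ \frac{|O\setminus S|}{2r}.$$

So some $i\in O\setminus S$ has $z_i>1/(2r)$, and this slot can be added. ■

Let $\sigma$ be the distribution of the resulting placement. The flow for $S$ routes a demand $M$ with $\mathrm{out}(M)=\sigma/2$, $\mathrm{in}(M)\le\rho$ and $\|M\|\le\kappa$. Claim 2.1 gives $\|\sigma\otimes\rho\|\le2(\kappa+2\kappa)$, and (1) gives $\|\sigma\otimes\sigma\|\le12\kappa$. An optimal routing for this placement thus has edge congestion at most $12\kappa\Lambda$ in the original capacities. We output the best mapping over all trials.

For network congestion, guess the optimum within a factor of two, multiply the node capacities by the guess, and run the same algorithm. This proves the algorithmic part of Theorem 1.1.

### 2.3 Placement with Costs

Guess a number $B>0$ between the optimal cost and twice that cost. To cover the case of optimal cost zero, make one further trial with $B=1$ in which all edges and slots of positive cost are deleted.

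Multiply $c$ by $2/(br^2)$ and $\alpha$ by $br^2/(2B)$. A placement with distribution $\sigma$ now has $\|\sigma\otimes\sigma\|\le t$ exactly when it can be routed with edge congestion at most $t$ and edge cost at most $tB$.

Call a slot at $v$ *cheap* if $g\beta_v\le2B/r$. By Markov's inequality, the optimal placement uses a set $O$ of $k=\lceil r/2\rceil$ cheap slots. Let $\mu$ be the location of a uniformly random slot of $O$. It is at most twice the distribution of the optimal placement, so $\|\mu\otimes\mu\|\le4$. By Theorem 1.2(2) and rescaling, we may assume that we know a $\kappa$-center $\rho$ of $\mu$, with $1\le\kappa=O(\kappa_p)$.

For a set $S$ of cheap slots, let $\xi^S_v$ be the number of slots of $S$ at $v$, divided by $k$. Define $\Phi(S)=F_{2\kappa}(\xi^S,\rho)$. The routing of $\mu\otimes\rho$ shows that $\Phi(O)\ge1/2$.

**Claim 2.4** *$\Phi$ is monotone and submodular.*

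**Proof:** Monotonicity is clear. Let $\varphi$ and $\psi$ be minimizers in Claim 2.2 for $S$ and $T$. Use $\max\{\varphi,\psi\}$ for $S\cup T$ and $\min\{\varphi,\psi\}$ for $S\cap T$, and add the two objectives.

The $\rho$-terms are unchanged, as are the terms of slots in $S\cap T$. The term of a slot in exactly one of $S,T$ does not increase. On an edge $vw$, the two new signed differences have the same sum as $\varphi_v-\varphi_w$ and $\psi_v-\psi_w$, and lie between them. The edge term is a convex function of the signed difference, so its total does not increase either. ■

The greedy algorithm [12] therefore finds $k$ cheap slots $S$ with $\Phi(S)\ge(1-1/e)/2>0.3$. Take the demand $M$ from (2), and divide the supply of each vertex equally among its slots in $S$.

Each slot sends at most $1/k$, and the slots that send less than $1/(10k)$ send at most $0.1$ in total. Hence at least $k/5\ge r/10$ slots send at least $1/(10k)$ each. Place the $r$ processes on these slots, at most $10$ per slot. The node cost is at most $2B$.

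The distribution $\sigma$ of this placement satisfies $\sigma\le100\cdot\mathrm{out}(M)$. Claim 2.1 gives $\|\sigma\otimes\rho\|\le100(2\kappa+2\kappa)$, so $\|\sigma\otimes\sigma\|\le800\kappa$. Among the trials that produce a placement meeting this bound, we output the cheapest mapping. This proves Theorem 1.3.

## 3 Searching for a Center

Let $\mathrm{KL}(\mu,\rho)=\sum_v\mu_v\ln(\mu_v/\rho_v)\ge0$ denote relative entropy. In this section we show the following result.

**Theorem 3.1** *Let $\rho^0$ be a distribution, let $L=\ln N$ for an integer $N\ge3$, and let $p\ge2$ be an integer. Put $q=\lceil\log_p(80(L+1))\rceil$. In time $e^{O(pL)}$ times a polynomial in the input size, one can compute a list that contains an $O(q)$-center of every distribution $\mu$ with $\|\mu\otimes\mu\|\le1$ and $\mathrm{KL}(\mu,\rho^0)\le L$.*

Taking $\rho^0$ uniform and $L=\ln n$ gives Theorem 1.2(2).

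Throughout the section, $\mu$ is a distribution with $\|\mu\otimes\mu\|\le1$ that is unknown to the algorithm, and $\rho$ is the current guess. Sections 3.1 and 3.2 hold for every $\lambda\ge1$. They treat the cases where $F_\lambda(\mu,\rho)$ is large and small, respectively.

### 3.1 Trimming a Good Guess

The procedure $\mathrm{Trim}(\rho)$ solves the linear program

$$\max\{\,|Y| : 0\le Y\le\rho\otimes\rho,\ \|Y\|\le4\lambda\,\}.$$

It sets $Q=\{v:\rho_v>0,\ \mathrm{out}(Y)_v\ge\frac23\rho_v\}$ and outputs $\rho[Q]$ if $Q$ is nonempty.

**Lemma 3.1** *If $F_\lambda(\mu,\rho)\ge9/10$, then $\mathrm{Trim}(\rho)$ outputs a $30\lambda$-center of $\mu$.*

**Proof:** Take $M$ from (2) and let $\zeta=\mathrm{in}(M)$, so $\zeta\le\rho$ and $|\zeta|\ge9/10$. Apply Claim 2.1 first to the transpose of $M$ and then to the demand $\zeta\otimes\mu$:

$$\|\zeta\otimes\mu\|\le\lambda+1\le2\lambda,\qquad \|\zeta\otimes\zeta\|\le\|\zeta\otimes\mu\|+\|\mu\otimes\zeta\|\le4\lambda .$$

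So $\zeta\otimes\zeta$ is feasible and $|Y|\ge0.81$. Since $|Y|\le\rho(Q)+\frac23(1-\rho(Q))$, we get $\rho(Q)\ge2/5$.

Define $Y'(v,w)=\min\{Y(v,w),\rho_v\zeta_w\}$. Then $\|Y'\|\le4\lambda$ and $\mathrm{in}(Y')\le\zeta$. Also $Y'(v,w)\ge Y(v,w)-\rho_v(\rho_w-\zeta_w)$, so every $v\in Q$ has

$$\mathrm{out}(Y')_v\ge\big(\tfrac23-\tfrac1{10}\big)\rho_v\ge\rho_v/2 .$$

Thus $\mathrm{out}(Y')\ge\rho[Q]/5$, and Claim 2.1 gives $\|\rho[Q]\otimes\mu\|\le5(4\lambda+2\lambda)$. ■

### 3.2 The Spreading LP

Fix $h=1/80$. Suppose now that $F_\lambda(\mu,\rho)<9/10$. Let $\varphi$ be a minimizer in Claim 2.2, and write $\ell=\ell^\varphi$ and $m=\sum_v\mu_v\varphi_v$. These objects appear only in the analysis. They satisfy

$$c\cdot\ell\le1/\lambda\qquad\text{and}\qquad \rho(\{v:\varphi_v>m-4h\})\le19/20.\tag{3}$$

The first inequality is immediate. For the second, $1-m+\rho\cdot\varphi<9/10$ gives $\sum_v\rho_v(m-\varphi_v)>1/10$. Vertices with $\varphi_v>m-4h$ contribute at most $4h=1/20$ to this sum, so the remaining vertices have $\rho$-mass at least $1/20$.

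For $s\in(0,1)$ let $V_s=\{v:\rho_v\le s\}$. The program $\mathrm{LP}(\rho,s)$, which does not depend on $\mu$ or $\varphi$, is

$$\begin{aligned}\text{minimize}\quad&\sum_{e\in E}c_ex_e\\ \text{subject to}\quad&\sum_{w\in V}\rho_w\min\{h,d_x(v,w)\}\ge(1-s)h&&\forall v\in V_s\\ &x_e\ge0&&\forall e\in E.\end{aligned}$$

With the usual variables for truncated distances, it is a linear program of polynomial size. It is feasible, as $x\equiv h$ shows.

Let $\mathrm{Ball}(v,t)=\{w:d_x(v,w)\le t\}$. For $v\in V_s$ and $\theta\in(0,1)$, the left side of the constraint at $v$ is at most $h-(1-\theta)h\,\rho(\mathrm{Ball}(v,\theta h))$. Hence every feasible $x$ satisfies

$$\rho(\mathrm{Ball}(v,\theta h))\le\frac{s}{1-\theta}\qquad\forall v\in V_s.\tag{4}$$

So the LP spreads $\rho$. The next lemma says that an optimal solution does not spread $\mu$.

**Lemma 3.2** *Suppose that $\rho(\{v:\varphi_v>m-3h\})\le s$, and let $x$ be any optimal solution of $\mathrm{LP}(\rho,s)$. For every $\varepsilon\in(0,h]$ there is a set $A\subseteq V_s$ of $d_x$-diameter at most $\varepsilon$ with $\mu(A)\ge1-\frac{8}{\lambda\varepsilon}$.*

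**Proof:** Let $X=\{v:\varphi_v\ge m-h\}$, and let $E[X]$ be the set of edges with both ends in $X$. Since $\rho(X)\le s$, we have $X\subseteq V_s$.

*The solution is cheap inside $X$.* Define $x'_e=\ell_e$ for $e\in E[X]$, and $x'_e=x_e+\ell_e$ for all other edges. As $x'\ge\ell$, we have $d_{x'}(v,w)\ge|\varphi_v-\varphi_w|$. We check that $x'$ satisfies the constraint at each $v\in V_s$.

- Suppose $\varphi_v\ge m-2h$. Every $w$ with $\varphi_w\le m-3h$ has $d_{x'}(v,w)\ge h$, and these vertices have $\rho$-mass at least $1-s$.
- Suppose $\varphi_v<m-2h$. A path from $v$ that meets $X$ has new length greater than $h$. A path that avoids $X$ has not become shorter. So $\min\{h,d_{x'}(v,w)\}\ge\min\{h,d_x(v,w)\}$ for every $w$.

Thus $x'$ is feasible and $c\cdot x\le c\cdot x'$. Together with (3), this gives

$$\sum_{e\in E[X]}c_ex_e\ \le\ c\cdot\ell\ \le\ 1/\lambda.\tag{5}$$

*Most of $\mu$ lies in one ball.* An optimal routing of $\mu\otimes\mu$ has total value one, so it defines a random path $P$. Its ends $v,w$ are independent samples from $\mu$. Moreover $\Pr[e\in P]\le c_e$ for each edge, and $\mathbb E[\alpha(P)]\le1$.

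Put $Z=\ell(P)+\alpha(P)/\lambda$. Then $\mathbb E[Z]\le2/\lambda$, and $\varphi$ varies by at most $Z$ along $P$. By independence and Jensen's inequality,

$$\mathbb E|\varphi_v-m|\le\mathbb E|\varphi_v-\varphi_w|\le2/\lambda .$$

If $|\varphi_v-m|+Z\le h$, then all vertices of $P$ lie in $X$. By Markov's inequality this fails with probability at most $4/(\lambda h)$. By (5),

$$\mathbb E\Big[\big(x(P)+\alpha(P)/\lambda\big)\cdot\mathbf 1[P\text{ lies in }X]\Big]\le2/\lambda .$$

So the probability that $P$ lies in $X$ and $d_x(v,w)>\varepsilon/2$ is at most $4/(\lambda\varepsilon)$.

Altogether, with probability at least $1-8/(\lambda\varepsilon)$ we have $w\in X$ and $d_x(v,w)\le\varepsilon/2$. Fix a value of $v$ for which the conditional probability is at least this large, and take $A=X\cap\mathrm{Ball}(v,\varepsilon/2)$. ■

### 3.3 Algorithm

Set

$$s=\frac{19}{20},\qquad \varepsilon=\frac{h}{40(q+1)},\qquad \lambda=\frac{8000}{\varepsilon}=O(q).$$

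The algorithm calls $\mathrm{Search}(\rho^0,L)$, where $\mathrm{Search}(\rho,t)$ does the following.

1. Add the output of $\mathrm{Trim}(\rho)$, if any, to the list.
2. Compute an optimal solution $x$ of $\mathrm{LP}(\rho,s)$.
3. Set $U=V_s$, and write $B_j(v)=U\cap\mathrm{Ball}(v,j\varepsilon)$ for the current $U$. While there are $v\in U$ and $j\in\{1,\dots,q\}$ with
$$0<\rho(B_{j+1}(v))^p\le\rho(B_j(v)),$$
record $B_{j+1}(v)$ as a *cluster* and delete $B_j(v)$ from $U$.
4. For each cluster $C$, put
$$\rho^C=0.999\,\rho[C]+0.001\,\rho,\qquad t^C=t-\tfrac12\ln\frac1{\rho(C)} .$$
If $t^C\ge0$, call $\mathrm{Search}(\rho^C,t^C)$.

### 3.4 Analysis

**Claim 3.1** *The clusters of one call have the following properties.*

1. *Each cluster $C$ has $\ln(1/\rho(C))\ge1/40$.*
2. *$\sum_C\rho(C)^p\le1$.*
3. *Every $A\subseteq V_s$ with $d_x$-diameter at most $\varepsilon$ and $\rho(A)\ge e^{-2L-2}$ lies in some cluster.*

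**Proof:** By (4) with $\theta=1/40$, a ball of radius $(q+1)\varepsilon$ around a vertex of $V_s$ has mass at most $38/39\le e^{-1/40}$. This gives the first property. The second holds because the deleted sets are disjoint.

For the third, suppose that some deleted set meets $A$, and let $B_j(v)$ be the first one. At that time $A\subseteq U$, so $A\subseteq B_{j+1}(v)$.

Otherwise $A\subseteq U$ when the loop stops. Pick $v\in A$ and let $a_j=\ln(1/\rho(B_j(v)))$. Since $A\subseteq B_1(v)$, we have $a_1\le2L+2$. Also $a_{q+1}\ge1/40$. As the loop has stopped, $a_j>p\,a_{j+1}$ for all $j\le q$. Hence $a_1>p^q/40\ge2L+2$, a contradiction. ■

**Lemma 3.3** *Suppose that $\mathrm{KL}(\mu,\rho)\le t\le L$ and $F_\lambda(\mu,\rho)<9/10$. Then some cluster $C$ of $\mathrm{Search}(\rho,t)$ has $\mathrm{KL}(\mu,\rho^C)\le t^C$.*

**Proof:** By (3), Lemma 3.2 applies with $s=19/20$. It gives a set $A\subseteq V_s$ of diameter at most $\varepsilon$ with $\mu(A)\ge0.999$. The log-sum inequality for $A$ and its complement gives

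$$L\ \ge\ \mathrm{KL}(\mu,\rho)\ \ge\ \mu(A)\ln\frac1{\rho(A)}-\ln2 .$$

So $\rho(A)\ge e^{-2L-2}$, and by Claim 3.1 the set $A$ lies in a cluster $C$.

Let $a=\ln(1/\rho(C))\ge1/40$. On the support of $\rho$, which contains that of $\mu$, the ratio $\rho^C_v/\rho_v$ is at least $0.999e^{a}$ inside $C$ and equals $0.001$ outside $C$. Therefore

$$\begin{aligned}\mathrm{KL}(\mu,\rho)-\mathrm{KL}(\mu,\rho^C)&=\sum_v\mu_v\ln\frac{\rho^C_v}{\rho_v}\\&\ge0.999\,a+\ln0.999-0.001\ln1000\\&\ge0.999\,a-0.008\ \ge\ a/2 .\end{aligned}$$

This proves the lemma. ■

**Proof of Theorem 3.1:** The first call satisfies $\mathrm{KL}(\mu,\rho)\le t$. Consider any call with this property. If $F_\lambda(\mu,\rho)\ge9/10$, then by Lemma 3.1 it adds a $30\lambda$-center of $\mu$ to the list. Otherwise Lemma 3.3 gives a cluster with $0\le\mathrm{KL}(\mu,\rho^C)\le t^C$. The corresponding recursive call is therefore made, and it has the same property. The parameter $t$ drops by at least $1/80$ per level, so the depth is at most $80L$ and the first case must eventually occur.

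It remains to bound the time. By Claim 3.1,

$$\sum_C e^{2pt^C}=e^{2pt}\sum_C\rho(C)^p\le e^{2pt}.$$

Every call has $e^{2pt}\ge1$, so each level of the recursion has at most $e^{2pL}$ calls.

We store $t$ as the rational number $e^{2t}$, and we store $\rho$ over a common denominator. Their encoding lengths grow by at most a constant factor per level, hence by $e^{O(L)}$ overall. Each call takes time polynomial in these lengths, in $p$ and in the input size. ■

## 4 Constant-Quality Centers in Polynomial Time

In this section $\alpha=0$, and we prove Theorem 1.2(1). Taking $p=\lceil L\rceil$ in Theorem 3.1 gives $q=O(1)$ in time $e^{O(L^2)}$ times a polynomial. So it suffices to find a starting distribution for which $L=O(\log\log n)$. To do so we will replace $\mu$ by one of its own $O(1)$-centers.

### 4.1 Weights from a Tree

We use the following known result; see [9], or [8, Theorem 1] for a sharper deterministic form. Given capacities $\hat c$ on the pairs of $V$, one can compute in polynomial time a capacitated tree $T$ with leaf set $V$ such that

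$$\hat c(\delta X)\le\mathrm{cut}_T(X)\le\gamma\cdot\hat c(\delta X)\qquad\forall X\subseteq V.$$

Here $\gamma=O(\log^2n\log\log n)$ is a positive integer, $\delta X$ is the set of pairs with exactly one end in $X$, and $\mathrm{cut}_T(X)$ is the minimum capacity of a cut in $T$ separating $X$ from $V\setminus X$.

We apply this to

$$\hat c_{vw}=\frac{1+\lfloor n^2\min\{c_{vw},1\}\rfloor}{n^2},$$

where $c_{vw}=0$ for non-edges. These capacities are positive and have polynomially bounded ratios. They satisfy $\hat c_{vw}\ge\min\{c_{vw},1\}$ and $\hat c(\delta X)\le c(\delta X)+1$.

Deleting an internal node $a$ of $T$ splits the leaves into *parts* $V_1,\dots,V_k$ with $k\geq 2$. For $v\in V_i$, define $\nu^a_v=\sum_{w\notin V_i}\hat c_{vw}>0$.

**Claim 4.1** *For every $X\subseteq V$, we have $\min\{\nu^a(X),\nu^a(V\setminus X)\}\le\gamma\,(c(\delta X)+1)$.*

**Proof:** Take a minimum cut in $T$ separating $X$ from $V\setminus X$. By symmetry, assume that $a$ is on the side of $V\setminus X$. The cut edges in the $i$-th branch at $a$, including the edge that joins this branch to $a$, separate $X\cap V_i$ from all other leaves. Their capacity is thus at least $\hat c(\delta(X\cap V_i))\ge\nu^a(X\cap V_i)$. Summing over $i$ gives $\nu^a(X)\le\mathrm{cut}_T(X)\le\gamma\,(c(\delta X)+1)$. ■

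**Claim 4.2** *Let $\|\mu\otimes\mu\|\le1$, and suppose that $\mu_v<1/2$ for all $v$. Then there are an internal node $a$ and a $4$-center $\mu'$ of $\mu$ with $\mu'\le2\nu^a$.*

**Proof:** Let $a$ be a centroid of $T$, so that every component of $T-a$ has $\mu$-mass at most $1/2$. By the assumption on $\mu$, the node $a$ is not a leaf.

Let $P$ be the random path of an optimal routing of $\mu\otimes\mu$. With probability at least $1/2$, its ends lie in different parts. In that event, truncate $P$ just before it first leaves its starting part. Let $M(v,w)$ be the probability that the event occurs and the truncated path runs from $v$ to $w$. Then $\|M\|\le1$, $\mathrm{out}(M)\le\mu$ and $|M|\ge1/2$.

If the truncated path ends at $w$, then $P$ uses an edge from $w$ to another part. Each edge $e$ is used with probability at most $\min\{c_e,1\}\le\hat c_e$, so $\mathrm{in}(M)\le\nu^a$. Claim 2.1, applied to the transpose of $M$, gives $\|\mathrm{in}(M)\otimes\mu\|\le2$. Take $\mu'=\mathrm{in}(M)/|M|$. ■

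### 4.2 Algorithm

Put all $n$ point masses on the list. Then do the following for each internal node $a$ of $T$, writing $\nu=\nu^a$ and $\rho=\nu/|\nu|$. Steps 1 and 2 use capacities $8c$ and $\lambda=32/h$.

1. Add the output of $\mathrm{Trim}(\rho)$, if any, to the list.
2. Compute an optimal solution $x$ of $\mathrm{LP}(\rho,s)$ for $s=\min\{19/20,\ 38\gamma/|\nu|\}$.
3. For each $v\in V_s$, add the list given by Theorem 3.1 with capacities $32c$ and
$$\rho^0=\rho[\mathrm{Ball}(v,h/2)],\qquad L=\ln(304\gamma),\qquad p=\lceil L\rceil .$$

In Step 3 we have $p\ge6$, so $p^4\ge80(p+1)$ and $q\le4$. Also $e^{O(pL)}=e^{O((\log\log n)^2)}=n^{o(1)}$. The total time is therefore polynomial.

### 4.3 Analysis

Let $\|\mu\otimes\mu\|\le1$. All norms below refer to the original capacities $c$. If $\mu_v\ge1/2$ for some $v$, then the point mass at $v$ is at most $2\mu$, so it is a $2$-center.

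Otherwise take $a$ and $\mu'$ from Claim 4.2, and consider the iteration for $a$. By (1), $\|\mu'\otimes\mu'\|\le8$. So Sections 3.1 and 3.2 apply to $\mu'$ under capacities $8c$. If $F_\lambda(\mu',\rho)\ge9/10$ under these capacities, then Step 1 adds an $O(1)$-center of $\mu'$. By (1) this is also an $O(1)$-center of $\mu$.

In the remaining case, let $\varphi,\ell,m$ be as in Section 3.2 for $\mu'$ and $\rho$.

**Claim 4.3** *$\rho(\{v:\varphi_v>m-3h\})\le s$.*

**Proof:** Choose $\tau$ uniformly from $[m-4h,m-3h]$ and let $X=\{v:\varphi_v>\tau\}$. Since $\alpha=0$, each edge has $\ell_{vw}=|\varphi_v-\varphi_w|$. By (3),

$$\mathbb E[c(\delta X)]\le\frac{c\cdot\ell}{h}\le\frac1{\lambda h}\le1 .$$

Fix $\tau$ with $c(\delta X)\le1$. Claim 4.1 gives $\min\{\nu(X),\nu(V\setminus X)\}\le2\gamma$. By (3), $\rho(X)\le19/20$, which means that $\nu(X)\le19\,\nu(V\setminus X)$. Hence $\nu(X)\le38\gamma$, and so $\rho(X)\le s$. The set in the claim is contained in $X$. ■

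Lemma 3.2 with $\varepsilon=h/2$ now gives a vertex $v\in V_s$ such that $B=\mathrm{Ball}(v,h/2)$ has $\mu'(B)\ge1/2$. By (4),

$$\nu(B)\le2s|\nu|\le76\gamma .$$

Let $\mu''=\mu'[B]$. Since $\mu''\le2\mu'$, we have $\|\mu''\otimes\mu''\|\le32$ and $\|\mu\otimes\mu''\|\le8$. Since $\mu''\le4\nu$, every $w\in B$ satisfies

$$\frac{\mu''_w}{\rho[B]_w}\le4\,\nu(B)\le304\gamma .$$

Thus $\mathrm{KL}(\mu'',\rho[B])\le L$, and Step 3 adds an $O(1)$-center of $\mu''$. By (1) it is an $O(1)$-center of $\mu$. This completes the proof of Theorem 1.2.

## 5 Offline and Online Algorithms with Unsplittable Routing

In this section we prove Theorem 1.4. As in [3, Section 5], we first compute a splittable solution that avoids thin edges, and then round it.

Let $\Lambda$ be a guess for the optimal unsplittable network congestion $\mathsf{Opt}$. When mapping a workload with pair demand $b$, we delete the edges with $\Lambda c_e<b$ and multiply all remaining edge and node capacities by $\Lambda$. If $\Lambda\ge\mathsf{Opt}$, the optimal solution's mapping of this workload is valid in the resulting graph.

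To round, each pair of processes independently picks one path from its flow, with probability proportional to the flow on that path [14]. Measured in units of $\Lambda c_e$, the load on edge $e$ is a sum of independent $[0,1]$ random variables. If its mean is at most $K$, the Chernoff bound gives

$$\Pr[\text{load}\ge t]\le(eK/t)^t\qquad\text{for } t\ge K.\tag{6}$$

Rounding does not change node loads.

**One workload.** Take $\Lambda\in[\mathsf{Opt},2\mathsf{Opt}]$. Theorem 1.1 gives $K=O(1)$. By (6) and a union bound over the edges, the congestion is $O(\log n/\log\log n)\cdot\Lambda$ with high probability.

**Many workloads.** We use Theorems 2.1 and 3.1 of [3]. They turn a $(\kappa_1,\kappa_2)$ bicriteria algorithm for SingleMap into:

- a randomized offline algorithm with ratio $O((\kappa_1+\kappa_2)\log n/\log\log n)$;
- a deterministic online algorithm with ratio $O((\kappa_1+\kappa_2)\log(nD))$, where $D\le R$ is the maximum duration.

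Both reductions call the subroutine with capacities scaled by a guess $\Lambda$. The online one doubles its guess when it proves too small, and ends with $\Lambda=O(\mathsf{Opt})$.

Both proofs treat a returned mapping only as a vector of loads. They need each load to be at most $\kappa_2$ times the scaled capacity. When $\Lambda\geq\mathsf{Opt}$, they also need the cost to be at most $\kappa_1$ times that of the optimal solution's mapping of the same workload. Theorem 1.3 with $p=2$, run after the deletions above, meets these requirements with $\kappa_1,\kappa_2=O(\log\log n)$.

We therefore obtain a splittable solution with $K=O(\log n)$ offline, and with $K=O(\log(nR)\log\log n)$ online. The online algorithm rounds each workload on arrival but bases later decisions only on the splittable loads. For an input sequence fixed in advance, the path choices are thus independent. Guesses only increase, so (6) applies with the final $\Lambda$.

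Take $t=O(K+\log n)$ offline and $t=O(K+\log(nR))$ online. A union bound over all edges, and online also over all times, proves Theorem 1.4.

## 6 Hardness of Approximation

We now prove the last statement of Theorem 1.1. It is NP-hard to decide whether a cubic graph $\Gamma$ has an independent set of size $r$ [19]. We may assume that $r$ exceeds any given constant.

The substrate has a node for each vertex of $\Gamma$, a node for each edge of $\Gamma$, and a hub. Each edge node is joined to the hub and to the nodes of its two ends by edges of capacity one. Vertex nodes have capacity one, and all other nodes have capacity zero. The workload has $r$ processes, with $g=1$ and $b=3/(r-1)$.

Suppose that $\Gamma$ has an independent set of size $r$. Place the processes on it and route every pair through the hub. Each process splits its three units of traffic equally among its three edge nodes. The network congestion is one.

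Suppose that there is no such set. A placement that violates a node capacity has network congestion at least two. Any other placement uses both ends $v,w$ of some edge $e$ of $\Gamma$. Five substrate edges leave the set $\{v,w,e\}$, and together they must carry $2(r-2)b$ units. So the edge congestion is at least $\frac65\cdot\frac{r-2}{r-1}$, which tends to $6/5$. ■

## 7 Concluding Remarks

With splittable routing and up to a constant factor, a uniform complete graph can be mapped in the same way as a star: enumerate the centers, then solve single-commodity flow problems. Three questions remain open.

- **Costs.** Our polynomial-time guarantee for SingleMap is $O(\log\log n)$, and the constant factor needs quasi-polynomial time. The obstacle is Claim 4.3, which turns $\varphi$ into a cheap cut and so requires $\alpha=0$. A polynomial-time constant would remove the $\log\log n$ factor from the online ratio.
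- **Unsplittable routing.** We do not obtain a constant factor here, even for one workload. For one workload, the entire $O(\log n/\log\log n)$ loss comes from the independent choice of paths.
- **The constant.** The constant in Theorem 1.1 is very large, and we have not tried to optimize it. The lower bound is only $6/5$.
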